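\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\muI}{\mu_{\rm I}}
\newcommand{\muII}{\mu_{\rm II}}

\begin{document}
\title{Worst-Case Limits of Offloading Deadline-Constrained Traffic over Non-Stationary Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multicast offloading in which a base station broadcasts a packet to $N$ users, one user relays it, and the packet expires at the end of the slot. The channel gains are observed in each slot but may follow an arbitrary sequence. Suppose that a genie who knows this sequence can deliver a long-run fraction $q$ of the packets to every user. We ask what fraction a causal scheduler can guarantee to every user if its running average of free airtime may asymptotically trail the genie's by at most $\delta$. For fixed $q\in(0,1)$ and $\delta\to0$, uniformly in $N\ge2$, the answer is
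\[
(1+o(1))\,\frac{q^{3/2}(1-q)}{\ln(1/q)}\,(1+s)e^{-s},
\]
where $s=\sqrt{2\ln(1/q)\ln(N/\delta)}$. For fixed $\delta$ and $N\to\infty$, the same expression is correct within a factor $1/q+o(1)$, even if no offloading is required. The converse covers all randomized schedulers, and the matching scheduler is a deterministic max-weight rule. In contrast, for $q>1/2$ and large $N$, the Free-Base-Station algorithm can starve a user forever on such a sequence.
\end{abstract}

\section{Introduction}
A base station (BS) that streams one video to many users can free part of each slot by letting a user relay the current packet. Ewaisha and Tepedelenlio\u{g}lu \cite{ET} study this problem under hard deadlines. Their Free-Base-Station (Free-BS) algorithm is stated to meet every user's delivery ratio while its offloading factor approaches that of a genie-aided scheduler. They do not specify how the gains evolve over time, and their drift argument is the usual one for gains that are i.i.d.\ across slots. Mobility and blockage need not be stationary. We determine how much of this guarantee any algorithm can retain when the gains are arbitrary.

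Earlier guarantees for arbitrary channels restrict the genie. Neely \cite{Neely} requires it to be feasible in every frame of a given length, and Liang and Modiano \cite{LM} also allow a genie with sublinear peak backlog. Without such restrictions, regret and constraint violation cannot both be sublinear \cite{MTY,LM}. That impossibility does not say what delivery ratio remains achievable. The adversarial guarantee of \cite{CCMRG} assumes a strategy that is strictly feasible in every round, which excludes outages. The closest quantitative results concern online load balancing \cite{ANR,AAFPW} and its voting analogue \cite{ENT}, where a factor of order $\log N$ separates the causal loss from the genie's. A loss bound of order $(1-q)\log N$ is vacuous for fixed $q$ and large $N$. The sublinear loss bounds of \cite{KSS} require conflicts between users to be rare.

Our contributions are the following, with $q$, $\delta$ and $s$ as in the abstract.
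\begin{itemize}
\item We construct gain sequences, in the single-relay model of \cite{ET}, that limit every causal scheduler to a delivery ratio of order $(1+s)e^{-s}$ for fixed $q$.
\item We give a deterministic algorithm that matches this limit, including its leading constant when $\delta\to0$. It solves the same per-slot problem as Free-BS, with different weights.
\item We show that the worst-case delivery ratio of Free-BS is zero when $q>1/2$ and $N$ is large enough.
\end{itemize}
The converse builds on the shrinking-set adversary of \cite{ANR} and on the rising prices with an unknown end used in one-way trading \cite{EFKT}. Exponential weights are also classical \cite{AAFPW}. The new ingredient in the algorithm is a virtual queue whose arrival rate is set by a priority queue of its own past weights, together with a potential function that analyzes it sharply.

\section{System Model}
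We use the downlink of \cite{ET}. The BS has index $0$, the users are $1,\dots,N$, and the slot length is normalized to $1$. The power gain from node $i$ to user $j$ in slot $k$ is $\gamma_{ij}(k)\ge0$. The BS learns all gains of a slot when that slot starts. We make no statistical assumption about them.

\subsection{Packet Arrival Model}
At most one packet of $L$ bits arrives per slot. All users want it, and it expires when the slot ends. Slots without a packet need no decision, so we delete them. Thus $k=1,2,\dots$ counts packets, and all averages are per packet.

\subsection{Packet Service Model}
With transmit power $P_i$, node $i$ needs the \emph{airtime}
\[
d_{ij}(k)=\frac{L}{\log(1+P_i\gamma_{ij}(k))}\in(0,\infty]
\]
to reach user $j$. Every value in $(0,\infty]$ corresponds to a gain, so we describe channels by their airtimes.

An \emph{action} consists of a duration $\muI(k)\in[0,1]$ and at most one relay. In Phase I the BS transmits, and user $i$ decodes if $d_{0i}(k)\le\muI(k)$. The relay $j$ must be one of these users. Phase II lasts $\muII(k)=1-\muI(k)$. During it the BS is free, and user $i$ decodes if $d_{ji}(k)\le\muII(k)$. We set $x_i(k)=1$ if user $i$ decodes in either phase, and $x_i(k)=0$ otherwise.

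\section{Problem Formulation}
\subsection{The Genie}
Fix $q\in(0,1)$ and a gain sequence. A \emph{genie schedule} is any sequence of actions whose deliveries $x_i^*(k)$ satisfy the quality-of-service constraint of \cite{ET},
\begin{equation}
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K x_i^*(k)\ge q\quad\text{for all }i.
\label{genie}
\end{equation}
Stars mark the genie's variables. A \emph{causal policy} chooses its action in slot $k$ as a measurable function of the gains of slots $1,\dots,k$ and of private randomness.

\subsection{Constraints}
Let
\[
X_i(K)=\sum_{k=1}^Kx_i(k),\quad R(K)=\sum_{k=1}^K\big(\muII^*(k)-\muII(k)\big).
\]
A policy \emph{guarantees} $(\eta,\delta)$ if, for every gain sequence and every genie schedule for it, almost surely
\begin{align}
\liminf_{K\to\infty}X_i(K)/K&\ge\eta\quad\text{for all }i,\label{qos}\\
\limsup_{K\to\infty}R(K)/K&\le\delta.\label{gap}
\end{align}
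Condition \eqref{gap} compares the two schedules at the same horizon. It implies that the offloading factor $\liminf_K\frac1K\sum_{k\le K}\muII(k)$ is at least the genie's minus $\delta$, which is the form used in \cite{ET}. For $\delta=1$ it imposes nothing.

\subsection{Objective Function}
For $N\ge2$ and $\delta\in(0,1]$, let $\eta^*(N,q,\delta)$ be the supremum of all $\eta$ such that some causal policy guarantees $(\eta,\delta)$. Our goal is to compute it. Throughout,
\begin{gather*}
V=\frac N\delta,\qquad a=\ln\frac1q,\qquad \kappa=\frac{q^{3/2}(1-q)}{a},\\
h(r)=(1+r)e^{-r},\qquad f(\Lambda)=h\big(\sqrt{2a\ln\Lambda}\big),
\end{gather*}
for $r\ge0$ and $\Lambda\ge1$. Both functions are decreasing. The expression in the abstract is $\kappa f(V)$.

\section{Proposed Solution}
\subsection{Approach}
A standard virtual queue asks for $q$ deliveries per slot however costly they have become. The genie need not deliver at that pace. It can serve a user ahead of time and then neglect that user for a constant fraction of the elapsed time.

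We therefore treat a user's weight as a price and record its past prices in a \emph{ledger}, which is a finite collection of masses labeled by prices. Each slot deposits one unit of mass at the current price and withdraws the cheapest mass $q$. The value withdrawn is, in the long run, a lower bound on the value of the genie's deliveries. The virtual queue asks for slightly less service than this value would buy at the current price.

\subsection{The ``Ledger'' Algorithm}
Fix $\theta\in(0,1/3)$ and put $M=4V/(q\theta^2)$. Each user $i$ starts with an empty ledger and a virtual queue $Q_i(1)=0$.

\begin{algorithm}
\caption{Ledger Algorithm, slot $k$}
\begin{algorithmic}[1]
\STATE Set $y_i(k)=e^{\theta Q_i(k)}$ for every user $i$.
\STATE Take an action maximizing $\sum_i y_i(k)x_i(k)+V\muII(k)$.
\FOR{each user $i$}
\STATE Deposit mass $1$ at price $y_i(k)$ in the ledger of $i$.
\STATE Withdraw mass $q$, cheapest first. Let $w_i(k)$ be its value, that is, the sum of mass times price.
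\STATE Set $\alpha_i(k)=e^{-2\theta}w_i(k)/y_i(k)$ if $y_i(k)\le M$, and $\alpha_i(k)=0$ otherwise.
\STATE Set $Q_i(k+1)=\big(Q_i(k)+\alpha_i(k)-x_i(k)\big)^+$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In Step 2 it suffices to try $\muI=0$ and the values $d_{0i}(k)\le1$, because lowering $\muI$ to the next such value loses no user. Hence $O(N^2)$ actions are evaluated, as in \cite{ET}. A ledger stored as a heap needs $O(\log k)$ amortized operations per slot.

Since $q<1$, all mass withdrawn in slot $k$ has price at most $y_i(k)$. Thus $0\le\alpha_i(k)\le1$. A price above $M$ cannot rise, so
\begin{equation}
1\le y_i(k)\le\bar M\triangleq e^\theta M.
\label{bounded}
\end{equation}

\subsection{Applying the Lyapunov Method}
The lemmas of this subsection concern one user, so we drop the index $i$. Sums over $k$ run from $1$ to $K$ unless stated otherwise. The first two lemmas compare the withdrawals with the genie's deliveries and with the algorithm's.

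\begin{lma}\label{ledger}
Every genie schedule satisfies
\[
\sum_k w(k)\le\sum_k y(k)x^*(k)+o(K).
\]
\end{lma}
\begin{proof}
Let $D=\max_{0\le k\le K}\big(qk-\sum_{l\le k}x^*(l)\big)\ge0$. By \eqref{genie}, $D=o(K)$. For $v\in[0,\bar M)$, let $U(v)$ be the mass of price greater than $v$ withdrawn up to slot $K$.

If $U(v)>0$, let $k_0\le K$ be the last slot in which such mass is withdrawn. After that slot the ledger holds no mass of price at most $v$. Therefore
\begin{align*}
U(v)&=qk_0-\#\{k\le k_0:y(k)\le v\}\\
&\le D+\sum_{k\le k_0}\big(x^*(k)-\mathbf 1\{y(k)\le v\}\big)\\
&\le D+\sum_k x^*(k)\mathbf 1\{y(k)>v\}.
\end{align*}
The last bound also holds if $U(v)=0$. Integrating over $v$ gives $\sum_kw(k)\le\bar MD+\sum_ky(k)x^*(k)$.
\end{proof}

\begin{lma}\label{drift}
$\sum_k y(k)x(k)\le e^{-\theta}\sum_k w(k)+K$.
\end{lma}
\begin{proof}
We omit the argument $k$. Since $ye^{\theta(\alpha-x)}\ge e^{-\theta}$,
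\[
y(k+1)=\max\{1,ye^{\theta(\alpha-x)}\}\le ye^{\theta(\alpha-x)}+1-e^{-\theta}.
\]
For $\alpha\in[0,1]$ and $x\in\{0,1\}$, convexity gives
\begin{align*}
e^{\theta(\alpha-x)}-1&=e^{-\theta x}(e^{\theta\alpha}-1)+e^{-\theta x}-1\\
&\le(1-e^{-\theta})(e^\theta\alpha-x).
\end{align*}
As $y\alpha\le e^{-2\theta}w$, we obtain
\[
\frac{y(k+1)-y(k)}{1-e^{-\theta}}\le e^{-\theta}w-yx+1.
\]
Sum over $k$ and use $y(K+1)\ge1=y(1)$.
\end{proof}

It remains to show that the arrivals $\alpha(k)$ cannot stay small. They are small only when the price is far above the prices being withdrawn, and prices have a limited range in which to climb. We measure this with the decreasing function
\[
g(y)=f(y/\sqrt q)=h\big(\sqrt{a^2+2a\ln y}\big),\qquad y\ge1.
\]

\begin{lma}\label{key}
For all $y,\tau\ge1$, we have $g(y)-q\,g(\tau)\le a\sqrt q\,\tau/y$.
\end{lma}
\begin{proof}
The function $v\mapsto h(\sqrt{2v})$ has derivative $-e^{-\sqrt{2v}}$ and is therefore convex. Its tangent at $v=t^2/2$ gives
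\[
h(r)\ge e^{-t}\Big(1+t+\frac{t^2-r^2}{2}\Big),\qquad r,t\ge0.
\]
Put $u=\sqrt{a^2+2a\ln y}$, $r=\sqrt{a^2+2a\ln\tau}$ and $t=u-a\ge0$. Then $qe^{-t}=e^{-u}$, and
\begin{align*}
h(u)-qh(r)&\le e^{-u}\Big(a+\frac{r^2-(u-a)^2}{2}\Big)\\
&=ae^{-u}\Big(1+u-\frac a2+\ln\frac\tau y\Big)\le ae^{-a/2}\,\frac\tau y.
\end{align*}
The last step is $1+z\le e^z$.
\end{proof}

\begin{lma}\label{arrivals}
Let $K'=\#\{k\le K:y(k)\le M\}$. Then
\[
\sum_k\alpha(k)\ge e^{-2\theta}\,\frac\kappa q\,g(M)\,K'.
\]
\end{lma}
\begin{proof}
Let $\Phi(k)$ be the integral of $(g-g(M))^+$ over the ledger after slot $k$. Then $\Phi(0)=0$ and $\Phi(K)\ge0$. If $y(k)>M$, the deposit contributes nothing and $\Phi$ does not increase.

If $y=y(k)\le M$, the withdrawal is a measure $\psi$ of mass $q$ on $[1,y]$. By Lemma \ref{key},
\begin{align*}
&\Phi(k)-\Phi(k-1)\\
&\quad=\frac1q\int\big(g(y)-qg(\tau)\big)\,d\psi(\tau)-(1-q)g(M)\\
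&\quad\le\frac a{\sqrt q}\,\frac{w(k)}{y}-(1-q)g(M).
\end{align*}
Summing over all slots gives
\[
\frac a{\sqrt q}\,e^{2\theta}\sum_k\alpha(k)\ge(1-q)g(M)K'.\qedhere
\]
\end{proof}

\begin{thm}\label{ach}
For all $N\ge2$, $q\in(0,1)$, $\delta\in(0,1]$ and $\theta\in(0,1/3)$, the Ledger algorithm guarantees $(\eta,\delta)$ with
\[
\eta=(1-3\theta)\,\kappa\,f\Big(\frac{4V}{q^{3/2}\theta^2}\Big).
\]
\end{thm}
\begin{proof}
Fix a genie schedule and let $W=\sum_i\sum_ky_i(k)x_i^*(k)$. The genie's action is available in Step 2, so
\[
W+VR(K)\le\sum_i\sum_ky_i(k)x_i(k).
\]
Lemmas \ref{ledger} and \ref{drift} now give
\begin{equation}
(1-e^{-\theta})W+VR(K)\le NK+o(K).
\label{master}
\end{equation}
Since $W\ge0$ and $N/V=\delta$, this proves \eqref{gap}.

Next use $R(K)\ge-K$, $N\le V$ and $1-e^{-\theta}\ge\theta/2$ in \eqref{master}. We get $W\le4VK/\theta+o(K)$. The genie serves user $i$ at a price above $M$ in at most $W/M\le q\theta K+o(K)$ slots. By \eqref{genie}, the count $K'$ of this user is thus at least $q(1-\theta)K-o(K)$.

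Finally, $X_i(K)\ge\sum_k\alpha_i(k)-Q_i(K+1)$, and $Q_i$ is bounded by \eqref{bounded}. Lemma \ref{arrivals} yields
\[
\liminf_{K\to\infty}\frac{X_i(K)}K\ge e^{-2\theta}(1-\theta)\kappa g(M)\ge\eta.\qedhere
\]
\end{proof}

\subsection{Optimality of the Proposed Algorithm}
We now bound every causal policy. The idea is that \eqref{genie} lets the genie neglect a user throughout one interval $(qt,t]$. We chain such intervals and hide a victim in a set of users. In each interval the set shrinks and becomes more expensive to serve. The policy does not know who the victim is or when the chain ends.

\begin{thm}\label{conv}
Let $N\ge2$, $q\in(0,1)$, $\delta\in(0,1]$ and $\theta\in(0,1)$. Suppose that $\Lambda\triangleq\theta^2V/6\ge1$, and put $r=\sqrt{2a\ln\Lambda}$. Then
\begin{equation}
\eta^*\le(1+\theta)\Big(1+\frac{\theta+2\delta}q\Big)(1+\kappa r)e^{-r}.
\label{c1}
\end{equation}
If $\delta=1$, then also
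\begin{equation}
\eta^*\le(1+\theta)(1+\kappa r/q)e^{-r}.
\label{c2}
\end{equation}
\end{thm}
\begin{proof}
We always have $\eta^*\le q$, because all gains may vanish in a fraction $1-q$ of the slots. This settles the case $r<a$. Assume that $J\triangleq\lfloor r/a\rfloor\ge1$.

\emph{Step 1: Parameters.} Define
\[
\xi=\frac{\ln\Lambda}J-\frac{aJ}2\ge0,\qquad b_j=e^{a(j-1/2)+\xi}.
\]
Then $1\le b_1\le\dots\le b_J$ and $b_1\cdots b_J=\Lambda$. Put $t_j=q^{J+1-j}$ for $0\le j\le J+1$, and $\ell_j=t_j-t_{j-1}=(1-q)t_j$. For $1\le j\le J$,
\[
\ell_j/b_j=(1-q)\sqrt q\,e^{-aJ-\xi}.
\]
Moreover $aJ+\xi=aJ/2+(\ln\Lambda)/J\ge r$ by the arithmetic--geometric mean inequality. Since $J\le r/a<J+1$,
\begin{equation}
t_0\le e^{-r},\qquad\sum_{j=1}^J\frac{\ell_j}{b_j}\le\frac\kappa q\,re^{-r}.
\label{sums}
\end{equation}

Let $n_0=\lfloor N/2\rfloor\ge N/3$ and $c_0=\min\{1/2,\delta/\theta\}$. We can write $\Lambda=AB$ with
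\[
1\le A\le\max\{1,\theta n_0\},\qquad1\le B\le\frac1{2c_0},
\]
because the product of the two upper limits is at least $\Lambda$. For $0\le j\le J$, let $\sigma_j=\ln(b_1\cdots b_j)/\ln\Lambda$ and
\[
c_j=c_0B^{\sigma_j}\le\tfrac12,\qquad\nu_j=n_0A^{-\sigma_j},\qquad n_j=\lceil\nu_j\rceil.
\]
Either $A=1$ and $n_j=\nu_j$, or $\nu_j\ge1/\theta$. In both cases $n_j\le(1+\theta)\nu_j$. Also $\nu_jc_{j-1}/(\nu_{j-1}c_j)=1/b_j$. Hence
\begin{equation}
\frac{n_j}{n_{j-1}}\le(1+\theta)\pi_jc_j,\quad\text{where }\pi_j\triangleq\frac1{b_jc_{j-1}}.
\label{ratio}
\end{equation}
The sequence $\pi_j$ is nonincreasing, and $\pi_1\le1/c_0$.

\emph{Step 2: The gains.} Fix a set $C_0$ of $n_0$ users, and call $n_0$ other users \emph{helpers}. Choose integers $0=H_0<H_1<\cdots$ with $H_{p-1}\le t_0H_p$ and $H_{p-1}/H_p\to0$. \emph{Epoch} $p$ consists of the slots in $(H_{p-1},H_p]$. For $1\le j\le J+1$, its \emph{stage} $j$ consists of the slots in $(t_{j-1}H_p,t_jH_p]$.

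Draw the following afresh for each epoch. For $j=1,\dots,J$, order $C_{j-1}$ cyclically by index. It has $n_{j-1}$ arcs of $n_j$ consecutive users, one for each starting point. Let $C_j$ be a uniformly chosen arc. Let the victim $I$ be uniform on $C_J$. Independently, let $m$ be uniform on $\{1,\dots,J+1\}$.

Fix $\varepsilon\in(0,c_0)$. By default, every link from the BS has airtime $\varepsilon$ and every link between users has airtime $\infty$. In each stage $j\le m$ we make these changes.
\begin{itemize}
\item The airtime from the BS to each user of $C_{j-1}$ is $\infty$.
\item If $j\le J$, the airtime from the BS to each helper is $c_j$. For $l\le n_{j-1}$, the links between helper $l$ and the users of the $l$th arc of $C_{j-1}$ have airtime $1/2$.
\end{itemize}
These gains do not depend on the policy.

\emph{Step 3: The genie.} In each stage $j<m$, the genie takes $\muI^*=c_j$ and relays through the helper of the arc $C_j$. It misses only $C_{j-1}\setminus C_j$. In all other slots it takes $\muI^*=\varepsilon$. In stage $m$ it then misses at most $C_{m-1}$ and the helpers, and elsewhere it misses nobody. Thus each user is missed in at most one stage per epoch.

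Given a large $K$, let $p$ be the last epoch with $t_0H_p\le K$. Later epochs cause no miss up to slot $K$. Earlier epochs cause at most $H_{p-1}=o(K)$ misses per user. A stage has the form $(qt,t]$, so it contains at most $(1-q)K+1$ of the first $K$ slots. Hence \eqref{genie} holds for every outcome of the draws.

\emph{Step 4: What a causal policy can do.} Suppose that a policy guarantees $(\eta,\delta)$. By Fubini's theorem and bounded convergence, the expectations of
\begin{equation}
\Big(\frac{R(K)}K-\delta\Big)^+\quad\text{and}\quad\Big(\eta-\min_i\frac{X_i(K)}K\Big)^+
\label{vanish}
\end{equation}
tend to zero. This remains true if we condition on the value of $m$ in the epoch containing $K$, since each value has probability $1/(J+1)$.

For $j\le J$, let $H_pz_j^{(p)}$ be the expected number of slots in stage $j$ of epoch $p$ with $\muI\ge c_j$, given a value $m\ge j$. The gains up to the end of that stage have the same law for all such $m$, so $z_j^{(p)}$ does not depend on $m$. Pass to a subsequence of epochs along which $z_j^{(p)}\to z_j\in[0,\ell_j]$ for all $j$.

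First condition on a value $m\le J$ and take $K=\lfloor t_mH_p\rfloor$. The policy's expected BS airtime up to $K$ is at least $H_p\sum_{j\le m}c_jz_j^{(p)}$. The genie's is at most $H_p\sum_{j<m}c_j\ell_j+\varepsilon K+o(H_p)$. With $\delta'=\delta+\varepsilon$, the first quantity in \eqref{vanish} gives
\begin{equation}
\sum_{j=1}^mc_jz_j\le S_m\triangleq\sum_{j=1}^{m-1}c_j\ell_j+\delta't_m,\quad1\le m\le J.
\label{prefix}
\end{equation}

Now condition on $m=J+1$ and take $K=H_p$. At each step of the chain, all members of the current set lie in equally many arcs. Hence, given the policy's randomness and the gains up to the end of stage $j\le J$, the victim is uniform on $C_{j-1}$. A slot of stage $j$ serves no user of $C_{j-1}$ if $\muI<c_j$, and at most $n_j$ of them otherwise. In stage $J+1$ the victim cannot be served. The second quantity in \eqref{vanish}, together with \eqref{ratio}, gives
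\begin{equation}
\eta\le t_0+\sum_{j=1}^J\frac{n_j}{n_{j-1}}z_j\le t_0+(1+\theta)\sum_{j=1}^J\pi_jc_jz_j.
\label{victim}
\end{equation}

\emph{Step 5: Combining the inequalities.} Set $\pi_{J+1}=S_0=0$. Multiply \eqref{prefix} by $\pi_m-\pi_{m+1}\ge0$ and sum over $m$. We have $S_1=\delta't_0+\delta'\ell_1$, and $S_j-S_{j-1}=(qc_{j-1}+\delta')\ell_j$ for $j\ge2$. Therefore
\begin{align*}
\sum_{j=1}^J\pi_jc_jz_j&\le\sum_{j=1}^J\pi_j(S_j-S_{j-1})\\
&\le\frac{\delta'}{c_0}t_0+\Big(q+\frac{\delta'}{c_0}\Big)\sum_{j=1}^J\frac{\ell_j}{b_j}.
\end{align*}
Insert this and \eqref{sums} into \eqref{victim}, and let $\varepsilon\to0$. Since $\delta/c_0\le\theta+2\delta$, we obtain \eqref{c1}.

If $\delta=1$, then $B=1$ and $\pi_jc_j=1/b_j$. Using $z_j\le\ell_j$ and \eqref{sums} in \eqref{victim} gives \eqref{c2}.
\end{proof}

The two bounds meet, which is our main result.

\begin{thm}\label{main}
Fix $q_0\in(0,1)$ and write $\epsilon_V=(\ln\ln V)/\sqrt{\ln V}$. For $q\in[q_0,1)$, $N\ge2$ and $\delta\in(0,1]$, with $V=N/\delta$ sufficiently large,
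\[
1-O(\epsilon_V)\le\frac{\eta^*(N,q,\delta)}{\kappa f(V)}\le1+O(\delta+\epsilon_V).
\]
For $\delta=1$, the upper bound can be replaced by $(1+O(\epsilon_V))/q$. The implied constants and the threshold on $V$ depend only on $q_0$.
\end{thm}
\begin{proof}
Take $\theta=1/\ln V$ in Theorems \ref{ach} and \ref{conv}. The logarithms of $4V/(q^{3/2}\theta^2)$ and of $\Lambda$ are both $\ln V+O(\ln\ln V)$. Since
\[
\Big|\frac{d\ln f(v)}{d\ln v}\Big|=\frac a{1+\sqrt{2a\ln v}}\le\sqrt{\frac a{2\ln v}},
\]
the value of $f$ at either point is $(1+O(\epsilon_V))f(V)$. This proves the lower bound.

For the upper bounds, note that $\kappa=q^2\sinh(a/2)/(a/2)\ge q^2$. Hence
\[
\frac{(1+\kappa r)e^{-r}}{\kappa f(\Lambda)}\le1+\frac{e^{2a}-1}{1+r}=1+O\Big(\frac1{\sqrt{\ln V}}\Big).
\]
Apply this to \eqref{c1}, and to \eqref{c2} after using $1+\kappa r/q\le(1+\kappa r)/q$.
\end{proof}

Theorem \ref{main} has three consequences.

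\emph{Near-optimal offloading.} For fixed $q$ and $\delta\to0$, we have $\eta^*\sim\kappa f(N/\delta)$ uniformly in $N\ge2$. To first order, the number of users and the offloading gap matter only through their ratio. In particular, a policy with zero gap guarantees no positive delivery ratio, even for two users.

\emph{Many users.} Fix $q$ and $\delta$ and let $N\to\infty$. Then $f(N/\delta)\sim f(N)$, and $\eta^*(N,q,\delta)\le\eta^*(N,q,1)$. So $\eta^*/(\kappa f(N))$ lies between $1-o(1)$ and $1/q+o(1)$, and
\[
\eta^*=\Theta\Big(\sqrt{\ln N}\;e^{-\sqrt{2\ln(1/q)\ln N}}\Big).
\]
The guarantee tends to zero, but more slowly than every negative power of $N$. This upper bound does not use \eqref{gap}. The conclusion therefore also holds if only the two offloading factors are compared, as in \cite{ET}.

\emph{High reliability.} Suppose that $q\to1$ and $(1-q)\ln V\to\beta\in(0,\infty)$, with $\delta$ fixed or tending to zero. Then $\kappa\to1$, and the same bounds give
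\[
\eta^*\to\big(1+\sqrt{2\beta}\big)e^{-\sqrt{2\beta}}.
\]
For small $\beta$ this is $1-\beta+O(\beta^{3/2})$, in agreement with the logarithmic loss familiar from load balancing.

\section{Comparison with the Free-BS Algorithm}
By Free-BS we mean the rule that solves the per-slot problem of \cite{ET}. It maximizes $\sum_iY_i(k)x_i(k)+Z(k)\muII(k)$, where $Y_i(1)=0$ and
\[
Y_i(k+1)=\big(Y_i(k)+q-x_i(k)\big)^+.
\]
Its control parameter affects only the update of $Z(k)$, which plays no role below.

\begin{prop}\label{starve}
For every $q\in(1/2,1)$ and all sufficiently large $N$, there is a gain sequence that admits a genie schedule and on which Free-BS delivers only finitely many packets to one user. This holds for every value of its control parameter.
\end{prop}
\begin{proof}
Choose $\rho>1$ with $\rho<q/(1-q)$ and $\rho^{-2}>q$. Choose an integer $G\ge3$ with
\begin{equation}
\frac{1-\rho^{-2}}{1-\rho^{-G}}\le1-q.
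\label{groups}
\end{equation}
Let $c=(\rho-1)(q-(1-q)\rho)/\rho^2>0$, and choose an integer $n>q/c$. Designate one victim, two helpers, and $G$ groups of $n$ users indexed modulo $G$.

Period $p$ consists of the slots in $(\rho^{p-1},\rho^p]$. During it, the BS has no link to the victim or to groups $p$ and $p+1$, and it has airtime $1/2$ to everyone else. Helper 1 has airtime $1/2$ to group $p$, and helper 2 has airtime $1/2$ to the victim. There are no other links.

The genie always takes $\muI^*=1/2$ and helper 2. It serves the victim in every slot, and it misses each group in two consecutive periods out of every $G$. A group's fraction of misses peaks at the ends of these pairs of periods, where it tends to the left side of \eqref{groups}. So \eqref{genie} holds.

Group $p$ is unreachable in period $p-1$. Under Free-BS, each of its queues therefore stays above
\[
q(\rho^{p-1}-\rho^{p-2})-(1-q)(\rho^p-\rho^{p-1})-O(1)
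\]
throughout period $p$. This equals $c\rho^p-O(1)$, while the victim's queue is at most $q\rho^p$. Since $nc>q$, for large $p$ any action that serves the victim is strictly improved by replacing helper 2 with helper 1.
\end{proof}

For the value $q=0.9$ simulated in \cite{ET}, one can take $\rho=1.03$, $G=30$ and $n=40$. Thus Free-BS guarantees a delivery ratio of zero with $N=1203$ users. For the same $N$ and $q$, Theorem \ref{ach} with $\theta=0.02$ guarantees every user a ratio above $0.28$, with an offloading gap of at most $0.01$.

\section{Conclusions}
We determined the best delivery ratio that causal single-relay offloading can guarantee on arbitrary gain sequences, against a genie that meets a common long-run ratio $q$. For fixed $q$, the value is asymptotically $\kappa f(N/\delta)$ as $\delta\to0$, and the Ledger algorithm attains it. For fixed $\delta$ and many users, a factor $1/q$ remains between our bounds. These are worst-case results. They do not affect the guarantee of Free-BS under i.i.d.\ fading, and we have not shown that the Ledger algorithm matches Free-BS in that case.

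\end{document}
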